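# The Convergence Rate of Traffic Engineering with Elastic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—An internet service provider reroutes traffic from time to time, and in between its users adjust their rates to congestion feedback. Lim and Tang stated that, in a delay-free fluid model, suitable feedback steers any mix of primal and dual users to the social optimum however the routing updates are timed. We show that their feedback can cycle forever with one dual user on two links. We repair it and prove convergence in the same model, without assuming that every user sends traffic. We then bound the speed of convergence when marginal link costs have elasticity at most $d$ and utilities are at least as concave as the logarithm. If users reach equilibrium between updates, each update multiplies the optimality gap by at most $d/(d+1)$, on every network. For arbitrary update times, we give a bound that depends only on $d$, the update intervals and the range of the users' gains. With equal gains, this bound is the exact worst case for every schedule. For $\alpha$-fair utilities with $\alpha<1$, no uniform contraction is possible, but the bound holds eventually with $d/\alpha$ in place of $d$, up to an arbitrarily small loss.

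## I. INTRODUCTION

An internet service provider (ISP) performs traffic engineering by measuring the demand on its network and choosing the routes that carry this demand at least cost [2]. The demand does not stay where it was measured. New routes change the congestion feedback, users change their rates, and the ISP has to optimize again. Every such update reconfigures the network, so it is not enough to know that the loop settles. Our question is *how many routing updates are needed to approach the social optimum, and how the answer depends on their timing*.

In the transport layer, the primal and dual algorithms of network utility maximization are well understood for fixed routes [3], [4]. Their interaction with adaptive routing is more delicate [5]. Shortest-path routing on congestion prices can be unstable [6], and stability under several timescale models has been analyzed on rings [7]. Optimality is known for sufficiently elastic traffic with a tuned cost function [8]. Continuous adaptation of split ratios is stable with primal users but may oscillate with dual users, which can be cured by anticipating prices [9]. Convergence rates have been obtained by replacing both layers with a new joint algorithm [10], [11].

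The work closest to ours is that of Lim and Tang [1], whose model we use. Their main result, Theorem 10, asserts convergence to the social optimum on any topology, for any mix of primal and dual users and for arbitrarily spaced updates, provided that equilibrium rates are positive. It gives no rate, and we know of no later network-independent rate for this interaction.

Rates governed by elasticities are familiar in neighboring fields. The elasticity of latency controls the speed of rerouting under fixed demand [12], and the elasticity of substitution controls the linear convergence of proportional response in Fisher markets [13]. Power-law penalties give width-independent algorithms for fair rate allocation on fixed routes [14], [15]. These works suggest the right parameter, but they do not treat the alternation between optimal routing and congestion control.

We set up the model in Section II. In Section III, we show that Theorems 9 and 10 of [1] fail as stated, modify the feedback, and prove convergence without the positivity assumption. The remaining sections assume that marginal link costs have elasticity at most $d$ and, for the global bounds, that utilities are at least as concave as the logarithm. In Section IV, we show that one update followed by user equilibration removes at least a fraction $1/(d+1)$ of the optimality gap. Section V contains the main theorem, which covers heterogeneous users and arbitrary update times. When all users have the same gain $\mu$, it says that an interval of length $\tau$ removes at least a fraction
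$$\frac{1-e^{-(1+d)\mu\tau}}{1+d}$$
of the gap. In Section VI, we show that the product of the resulting factors cannot be improved for any schedule, and that the logarithm is the threshold for a uniform bound among $\alpha$-fair utilities. Section VII concludes.

## II. MODEL FORMULATION

We keep the notation of [1]. Superscripts refer to users, the subscript $l$ refers to links, and a bar marks an optimal value. User superscripts are dropped when only one user is under discussion.

A set $L$ of links carries the traffic of a set $N$ of users, and the same letters denote the sizes of these sets. The paths available to user $i$ are the nonzero columns of a 0-1 matrix $H^i$. The user sends at rate $x^i\ge0$, and the ISP, called the traffic engineer, splits this traffic according to a probability vector $q^i$. With $H=[H^1\cdots H^N]$ and $Q=\mathrm{diag}(q^1,\dots,q^N)$, the routing matrix is $R=HQ$ and the link loads are $f=Rx$.

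Each link cost $\Phi_l:[0,\infty)\to[0,\infty]$ is convex, continuous and finite near zero. Where finite, it is strictly increasing and continuously differentiable. Each utility $U^i$ is increasing and twice continuously differentiable on $(0,\infty)$, with $(U^i)''<0$. At zero, either $(U^i)'(0^+)=\infty$ or these properties extend to $[0,\infty)$. The social value is
$$S(x,Q)=\sum_iU^i(x^i)-\sum_l\Phi_l(f_l).\tag{1}$$
We assume that $S\to-\infty$ uniformly in $Q$ as $|x|\to\infty$, which is automatic if all marginal utilities vanish at infinity. The superlevel sets of $S$ are then compact, and $S$ and the link prices $\Phi_l'(f_l)$ are continuous on them. Let $\bar S$ be the maximum of $S$. Since $S$ is concave in the path flows and the utilities are strictly concave, all maximizers have the same rate vector $\bar x$.

The marginal cost of user $i$ is
$$m^i=\sum_lR_{li}\Phi_l'(f_l),\tag{2}$$
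and its demand $D^i(p)$ at a price $p>(U^i)'(\infty)$ is the maximizer of $U^i(y)-py$ over $y\ge0$. A primal user follows
$$\dot x^i=\kappa^i(x^i)\left[(U^i)'(x^i)-m^i\right],\tag{3}$$
with the right side replaced by its positive part at $x^i=0$. The function $\kappa^i$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. If $\kappa^i(0)=0$, we require that $x^i$ never reach zero. This follows from $x^i(0)>0$ when $\kappa^i(x)=O(x)$ or $(U^i)'(0^+)=\infty$.

A dual user sets $x^i=D^i(p^i)$, where $p^i$ is the feedback it receives. The feedback proposed in [1] is
$$p^i=\sum_lR_{li}\phi_l,\qquad\dot\phi_l=\Phi_l'(f_l)-\phi_l.\tag{4}$$

At times $0=t_0<t_1<\cdots$ with $t_k\to\infty$, the traffic engineer solves
$$\text{(TE)}\qquad\min_Q\sum_l\Phi_l\big((HQx)_l\big)$$
for the current $x$ and installs the solution. The intervals $\tau_k=t_{k+1}-t_k$ are arbitrary. As in [1], updates are instantaneous and there are no feedback delays. Between updates, trajectories are absolutely continuous, satisfy their equations almost everywhere and have finite social value. We take $x^i(0)>0$ whenever $(U^i)'(0^+)=\infty$.

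Convergence will need nothing more. For rates, we assume that there are $d>0$ and $0<\alpha\le1$ such that, for all $r\ge1$ and all $f,x>0$,
$$\Phi_l'(rf)\le r^d\,\Phi_l'(f),\tag{5}$$
$$(U^i)'(rx)\le r^{-\alpha}(U^i)'(x).\tag{6}$$
Condition (5) bounds the elasticity of marginal cost by $d$. It holds for polynomial costs of degree at most $d+1$ with nonnegative coefficients, and Section V extends our main bound to costs such as the $M/M/1$ delay. Condition (6) with $\alpha=1$ is what we mean by being at least as concave as the logarithm. It covers every mix of weighted $\alpha^i$-fair utilities [16], $(U^i)'(x)=w^ix^{-\alpha^i}$, with $\alpha^i\ge1$.

## III. EXISTING FEEDBACK AND MODIFICATIONS

The proofs of Theorems 9 and 10 in [1] rely on the social value not decreasing at an update. Under (4), however, a change of $R$ makes the rate of a dual user jump, and the jump can destroy convergence.

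**Example 1.** (Updates sustain a cycle) One dual user with $U(x)=\frac12\log x$ has two parallel links with costs $\Phi_1(f)=f^3/3$ and $\Phi_2(f)=f$. The unique solution of (TE) puts $\min\{x,1\}$ on link 1, and $\bar x=2^{-1/3}<4/5$. Let $\phi_2=1$, a value that never changes. Suppose an update has just placed all traffic on link 1 and $\phi_1=1/5$.

Then $x=1/(2\phi_1)$ and
$$\dot\phi_1=\frac1{4\phi_1^2}-\phi_1\ge\frac{15}4\qquad\text{for }\phi_1\in[1/5,1/4].$$
So $\phi_1$ reaches $1/4$ in finite time, and at that moment $x=2$. An update now splits the traffic equally. This gives $x=1/(1+\phi_1)$ and
$$\dot\phi_1=\frac1{4(1+\phi_1)^2}-\phi_1\le\frac{25}{144}-\frac15<0\qquad\text{for }\phi_1\in[1/5,1/4].$$
So $\phi_1$ returns to $1/5$ in finite time, and at that moment $x=5/6$. An update now places all traffic on link 1, which restores the initial state.

The process is periodic, every update is the unique best response, and $x$ stays in $[4/5,5/6]\cup[2,5/2]$, away from $\bar x$. Loads remain below 3, so a capacity barrier may be added beyond that value without affecting the example.

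We make two modifications. First, we move the price filter from the links to the edge router of each dual user. The router keeps one number $p^i$, carries it unchanged across updates, and runs
$$\dot p^i=\gamma^i(m^i-p^i)\tag{7}$$
with a constant $\gamma^i>0$. For $\gamma^i=1$, this is exactly the equation that (4) implies between updates. When $(U^i)'(0^+)=\infty$, the router may instead run the geometric filter
$$\dot p^i=\gamma^ip^i\log(m^i/p^i).\tag{8}$$
In both cases $x$ is continuous in time, and links publish only the price $\Phi_l'(f_l)$.

Second, we fix how ties in (TE) are broken. Call $Q$ *balanced* for $x$ if every user is assigned only to paths that are cheapest, among its own, under the prices $\Phi_l'(f_l)$. For users with $x^i>0$, this is the optimality condition of (TE). A user with $x^i=0$ can be moved to a cheapest path without changing any load, so a balanced solution of (TE) always exists. From now on the traffic engineer installs one.

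**Lemma 1.** *Let $S(x,Q)$ be finite and let $m$ be given by (2). Then*
$$S(y,Q')-S(x,Q)\le\sum_i\left[U^i(y^i)-U^i(x^i)-m^i(y^i-x^i)\right]\tag{9}$$
*for all $y\ge0$ if $Q'=Q$, and for all $y\ge0$ and $Q'$ if $Q$ is balanced for $x$. All matrices balanced for the same $x$ give the same $m$.*

*Proof:* Let $\lambda_l=\Phi_l'(f_l)$ and $f'=HQ'y$. By convexity, the cost of $f'$ exceeds that of $f$ by at least $\lambda^T(f'-f)$. We have $\lambda^Tf=\sum_im^ix^i$. In either case $\lambda^Tf'\ge\sum_im^iy^i$, since for balanced $Q$ the number $m^i$ is the least price of a path of user $i$. This proves (9).

Taking $y=x$ shows that a balanced matrix solves (TE). If two are given, the total cost is constant on the segment between their load vectors, so each convex $\Phi_l$ is affine along it. The two matrices thus have the same link prices, and hence the same least path prices. ■

We use only two properties of the users' algorithms. The first is a per-user form of Sandholm's positive correlation condition [17]. Call user $i$ *responsive* if $x^i$ is locally absolutely continuous and the following hold.

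(R1) $\left[(U^i)'(x^i)-m^i\right]\dot x^i\ge0$ almost everywhere.

(R2) If $x^i$ is bounded, then for no $\eta>0$ does either of the following hold at all large times: (a) $(U^i)'(x^i)-m^i\ge\eta$; (b) $(U^i)'(x^i)-m^i\le-\eta$ and $x^i\ge\eta$.

**Lemma 2.** *Primal users (3) and dual users with feedback (7) or (8) are responsive.*

*Proof:* For a primal user, (R1) is immediate. Under (a) or (b), $\kappa(x)$ is bounded away from zero, so $x$ moves in one direction at a speed bounded away from zero. This is impossible for bounded $x$.

For a dual user, $D$ is locally Lipschitz. Where $x>0$, we have $U'(x)=p$ and $\dot x=\dot p/U''(x)$, and $\dot p$ has the sign of $m-p$. Almost everywhere on the set where $x=0$, we have $\dot x=0$. This gives (R1). Under (a), $p\ge U'(x)\ge m+\eta$. Since $p\log(m/p)\le m-p$, both filters give $\dot p\le-\gamma\eta$, which cannot last forever. Under (b), $p=U'(x)$ stays in a compact subset of $(0,\infty)$ and $m\ge p+\eta$. Then $\dot p$ is bounded below by a positive constant, which is again impossible. ■

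**Theorem 3.** *If all users are responsive and balanced matrices are installed at any times $t_k\to\infty$, then $S(x(t),Q(t))$ is nondecreasing and tends to $\bar S$. Moreover, $x(t)\to\bar x$, and $m(t)$ tends to a vector $\bar m$ with $D^i(\bar m^i)=\bar x^i$.*

*Proof:* If $(U^i)'(0^+)=\infty$, then (R1) keeps $x^i$ away from zero on bounded time intervals. So $S$ is absolutely continuous between updates, with
$$\dot S=\sum_i\left[(U^i)'(x^i)-m^i\right]\dot x^i\ge0.\tag{10}$$
An update leaves $x$ unchanged and does not raise the cost. Hence $S$ increases to a limit $S_\infty$, and the trajectory stays in a compact superlevel set $\Omega$. Along a subsequence, $(x(t_k),Q(t_k))\to(\hat x,\hat Q)$. The limit is balanced and has value $S_\infty$. Let $\hat m$ be its vector of marginal costs.

We need a continuity property: if $(x',Q)$ and $(x'',Q)$ lie in $\Omega$, $Q$ is balanced for $x''$, and $x',x''$ are close enough to $\hat x$, then the marginal costs at $(x',Q)$ are close to $\hat m$. Otherwise, compactness would give a matrix balanced for $\hat x$ with marginal costs different from $\hat m$, contrary to Lemma 1.

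Let $I$ be the set of users for which $\hat x^i$ does not maximize $U^i(y)-\hat m^iy$, and suppose that $I$ is nonempty. Each $i\in I$ has either $(U^i)'(\hat x^i)>\hat m^i$, or $(U^i)'(\hat x^i)<\hat m^i$ and $\hat x^i>0$. By the continuity property, there are $\epsilon,\eta>0$ with the following feature. For large $k$ in the subsequence, from time $t_k$ until $x$ first reaches distance $\epsilon$ from $\hat x$, each $i\in I$ satisfies a fixed one of (a) and (b). This holds however many updates occur meanwhile, because each installs a matrix balanced for a point within $\epsilon$ of $\hat x$.

By (R2), $x$ reaches distance $\epsilon$ at a finite time $s_k$. By (R1) and (10), the increase of $S$ over $[t_k,s_k]$ is at least
$$\eta\sum_{i\in I}|x^i(s_k)-x^i(t_k)|,$$
and this increase tends to zero. A limit point $(y,Q')$ of $(x(s_k),Q(s_k))$ therefore has value $S_\infty$, satisfies $|y-\hat x|=\epsilon$, and has $y^i=\hat x^i$ for $i\in I$. Apply (9) at $(\hat x,\hat Q)$. The terms with $i\in I$ vanish. The others are nonpositive, and by strict concavity they are negative whenever $y^i\ne\hat x^i$. Hence $S(y,Q')<S_\infty$, a contradiction.

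Thus $I$ is empty, and (9) gives $S_\infty=\bar S$. Every limit point of the trajectory is optimal, so $x(t)\to\bar x=\hat x$. The continuity property then gives $m(t)\to\hat m$. ■

*Remark.* Theorem 3 allows users to fall silent, to have time-varying gains, and to run algorithms that are neither primal nor dual. The positivity assumption of [1] is unnecessary because a silent user is always offered a cheapest path.

## IV. PROGRESS PER UPDATE

We assume (5) and (6) from now on. Then $(U^i)'$ decreases from $\infty$ to $0$, so rates and marginal costs are positive and $D^i(m^i)$ is positive and finite. Define
$$\rho^i=\frac{D^i(m^i)}{x^i},\qquad E^i=x^i\int_1^{\rho^i}\left[(U^i)'(x^iv)-m^i\right]dv,\qquad E=\sum_iE^i.\tag{11}$$
The ratio $\rho^i$ compares the rate that user $i$ would like at its current marginal cost with the rate it sends. The quantity $E^i$ is the maximum over $y^i$ of the $i$th term of (9). Hence
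$$S(y,Q)-S(x,Q)\le E\ \text{ for all }y,\qquad\bar S-S(x,Q)\le E\ \text{ if $Q$ is balanced for $x$}.\tag{12}$$
To treat all $\alpha$ at once, let $B\ge1$ satisfy
$$(\rho^i)^{1-\alpha}\le B\quad\text{for all }i.\tag{13}$$
When $\alpha=1$, we can always take $B=1$.

The next lemma shows that a fixed fraction of $E$ can be collected without changing the routes. Its first step is De Pierro's use of Jensen's inequality to separate a coupled cost [18].

**Lemma 4.** *For every $x>0$ and every $Q$, there is a $y$ with*
$$S(y,Q)-S(x,Q)\ge\frac{E}{B(1+d/\alpha)}.$$

*Proof:* Put $\beta=\alpha/(\alpha+d)$, $r^i=(\rho^i)^\beta$, $y^i=r^ix^i$ and $\psi(r)=(r^{d+1}-1)/(d+1)$. Integrating (5) gives, for every $r>0$,
$$\Phi_l(rf)-\Phi_l(f)\le f\Phi_l'(f)\psi(r).$$
In passing from $x$ to $y$, the load of a used link is multiplied by the average of the $r^i$ with weights $R_{li}x^i/f_l$. Unused links remain unused. As $\psi$ is convex, the total cost rises by at most
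$$\sum_l\Phi_l'(f_l)\sum_iR_{li}x^i\psi(r^i)=\sum_im^ix^i\psi(r^i).$$
Therefore $S(y,Q)-S(x,Q)\ge\sum_iG^i$, where for each user
$$G=x\int_1^{\rho^\beta}\left[U'(xu)-mu^d\right]du=\beta x\int_1^\rho\left[U'(xv^\beta)-mv^{\beta d}\right]v^{\beta-1}dv.$$
Since $\alpha(1-\beta)=\beta d$, condition (6) gives $U'(xv^\beta)\ge v^{\beta d}U'(xv)$ for $v\ge1$. For $v\le1$, both this inequality and the orientation of the integral are reversed. In either case,
$$G\ge\beta x\int_1^\rho\left[U'(xv)-m\right]v^{-(1-\alpha)d/(\alpha+d)}\,dv.$$
For $v$ between $1$ and $\rho$, the bracket has the sign of $\rho-1$, and the power of $v$ is at least $1/B$. Thus $G^i\ge\beta E^i/B$. ■

We first apply the lemma to the Gauss-Seidel system of [1]. There $Q(k+1)$ solves (TE) for $x(k)$, and $x(k+1)$ maximizes $S(\cdot,Q(k+1))$.

**Theorem 5.** *Suppose (5) holds and (6) holds with $\alpha=1$. From any start with $x(0)>0$, the Gauss-Seidel system satisfies*
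$$\bar S-S(x(k),Q(k))\le\left(\frac d{d+1}\right)^k\left[\bar S-S(x(0),Q(0))\right].$$

*Proof:* The routing step does not increase the gap, and after it the gap is at most $E$ by (12). By Lemma 4, the rate step gains at least $E/(1+d)$. ■

With hard capacity constraints $f\le c$, the alternation can be trapped at a suboptimal point [1, Example 2]. Theorem 5 tells us how many updates suffice to avoid this trap with a power-law penalty.

**Corollary 6.** *Let $U^i(x)=w^i\log x$ and $W=\sum_iw^i$, and let $U^\circ$ be the largest total utility over all $(x,Q)$ with $f\le c$. For $L\ge2$ and $0<\epsilon\le\log L$, set*
$$d+1=\frac{2\log L}\epsilon,\qquad\Phi_l(f)=\frac W{d+1}\left(\frac f{c_l}\right)^{d+1}.$$
*Start the Gauss-Seidel system at a maximizer $x(0)$ of $S(\cdot,Q(0))$, and let $\Gamma=U^\circ-\sum_iU^i(x^i(0))$. Then every iterate $(x(k),Q(k))$ satisfies $f\le c$, and its total utility is at least $U^\circ-\epsilon W$ once*
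$$k\ge\frac{2\log L}\epsilon\,\log\frac{2\Gamma}{\epsilon W}.$$

*Proof:* At each iterate and at the social optimum, $m^ix^i=w^i$. Summing over users gives $\sum_l(f_l/c_l)^{d+1}=1$. All these points therefore respect the capacities and cost exactly $W/(d+1)$. In particular, the initial gap is at most $\Gamma$.

Scale an optimal solution of the constrained problem by $L^{-1/(d+1)}$. The result costs at most $W/(d+1)$ and has utility $U^\circ-\epsilon W/2$, so the social optimum has at least this utility. By Theorem 5, the $k$th iterate loses at most a further $\Gamma e^{-k/(d+1)}$. ■

*Remark.* Penalties of this kind are used in [14], [15]. For fixed routes and equal weights, [15] reaches the same accuracy in $\tilde O(1/\epsilon)$ iterations, each much cheaper than ours. The point of the corollary is that a comparable number of ordinary traffic engineering updates also optimizes the routes.

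## V. HETEROGENEOUS USERS AND IRREGULAR UPDATES

When updates do not wait for equilibrium, the rate must depend on how fast the users react. We say that a user has *gain* $h^i(t)$ if
$$\frac{d}{dt}\log x^i=h^i(t)\log\rho^i.\tag{14}$$

Every primal or dual user has gains in some interval $[\mu,\chi\mu]$ with $\mu>0$ and $1\le\chi<\infty$. Indeed, by Theorem 3, $x^i$ and $m^i$ stay in a compact subset of $(0,\infty)$. Each of (3), (7) and (8) makes $\dot x$ a continuous positive multiple of $U'(x)-m$. By the mean value theorem, $U'(x)-m=-\xi U''(\xi)\log\rho$ for some $\xi$ between $x$ and $D(m)$.

In general, $\mu$ and $\chi$ depend on the range of the trajectory. For the primal algorithm $\dot x=\kappa_0(w-xm)$ of [3], the gain is $\kappa_0$ times the logarithmic mean of $U'(x)$ and $m$. The geometric filter removes this dependence. For an $\alpha^i$-fair dual user, (8) is precisely (14) with the constant gain $h^i=\gamma^i$. The traffic engineer can thus give all such users the same gain without knowing their weights or exponents.

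**Lemma 7.** *On an interval where $Q$ is fixed, the gains lie in $[\mu,\chi\mu]$ and (13) holds, we have almost everywhere*
$$\dot S\ge\frac\mu BE,\qquad\dot E\ge-\left(1+\frac{\chi Bd}\alpha\right)\dot S.\tag{15}$$

*Proof:* Write $z^i=\log\rho^i$ and $T^i=x^i\left[(U^i)'(x^i)-m^i\right]z^i\ge0$. Then
$$\dot S=\sum_ih^iT^i\ge\mu\sum_iT^i.$$
For $1\le v\le\rho$, condition (6) gives
$$v[U'(xv)-m]\le v^{1-\alpha}[U'(x)-m]\le B[U'(x)-m].$$
For $\rho\le v\le1$, we have $0\le v[m-U'(xv)]\le m-U'(x)$. Integrating against $dv/v$ yields $E^i\le BT^i$, which proves the first inequality.

For the second, put $u^i=\rho^i-1$. The derivative of $\max_y[U(y)-my]$ with respect to $m$ is $-D(m)$, so
$$\dot E=-\dot S-\sum_ix^iu^i\dot m^i.\tag{16}$$
By (5), $\Phi_l'$ is locally Lipschitz on $(0,\infty)$. On each used link, for almost every $t$,
$$\frac d{dt}\Phi_l'(f_l)=s_l\dot f_l\quad\text{with}\quad0\le s_l\le d\,\Phi_l'(f_l)/f_l.$$
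The last sum in (16) therefore equals $\sum_{i,j}a_{ij}u^ih^jz^j$, where $i$ and $j$ range over users and
$$a_{ij}=\sum_ls_lR_{li}x^iR_{lj}x^j.$$
The matrix $(a_{ij})$ is symmetric and nonnegative, and $\sum_ja_{ij}\le d\,m^ix^i$.

In terms of positive and negative parts,
$$u^ih^jz^j\le\chi\mu\,(u^i_+z^j_++u^i_-z^j_-).$$
Both $u_+$ and $z_+$ are nondecreasing functions of $\rho$, so
$$u^i_+z^j_++u^j_+z^i_+\le u^i_+z^i_++u^j_+z^j_+.$$
The same holds for the negative parts, which are both nonincreasing. By symmetry,
$$\sum_{i,j}a_{ij}u^ih^jz^j\le\chi\mu\sum_{i,j}a_{ij}u^iz^i\le\chi\mu d\sum_im^ix^iu^iz^i.\tag{17}$$
Finally, $m=U'(x\rho)$ together with (6) and (13) gives
$$|U'(x)-m|\ge m|\rho^\alpha-1|\ge\frac\alpha B\,m|\rho-1|.$$
Hence $m^ix^iu^iz^i\le(B/\alpha)T^i$, and (17) is at most $(\chi Bd/\alpha)\dot S$. Substituting into (16) completes the proof. ■

The second inequality in (15) says that congestion cannot use up the users' incentive to move faster than a fixed multiple of the social value they gain. It is what makes the bound below exact for short intervals as well as long ones when the gains are equal.

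Let $\Delta_k=\bar S-S(x(t_k),Q(t_k))$ be the gap just after the update at $t_k$. For a given $\chi$, define
$$\theta_k(d,\mu)=\max\left\{\frac{1-e^{-\mu\tau_k}}{1+d},\ \frac{1-e^{-(1+\chi d)\mu\tau_k}}{1+\chi d}\right\}.\tag{18}$$

**Theorem 8.** *Consider any mix of primal users (3) and dual users with feedback (7) or (8), with balanced matrices installed at arbitrary times $t_k\to\infty$. The process converges to the social optimum. If, in addition, (5) and (6) hold and the gains lie in $[\mu,\chi\mu]$, then:*

*(i) For $\alpha=1$, every network, every initial state and every $n$,*
$$\Delta_n\le\Delta_0\prod_{k=0}^{n-1}\big(1-\theta_k(d,\mu)\big).$$

*(ii) For $\alpha<1$, any $d'>d/\alpha$ and any $0<\mu'<\mu$, we have $\Delta_{k+1}\le\big(1-\theta_k(d',\mu')\big)\Delta_k$ for all sufficiently large $k$.*

*Proof:* Convergence follows from Lemma 2 and Theorem 3. Fix $k$ and suppose that (13) holds on $[t_k,t_{k+1})$. Let $Q=Q(t_k)$, and for $0\le s\le\tau_k$ let
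$$P(s)=S(x(t_k+s),Q)-S(x(t_k),Q).$$
The next update cannot increase the gap, so $\Delta_{k+1}\le\Delta_k-P(\tau_k)$. By (12), $E(t_k)\ge\Delta_k$. We bound $P$ in two ways.

First, take $y$ from Lemma 4 at time $t_k$ and put $Y=S(y,Q)-S(x(t_k),Q)$. By (12), $E\ge Y-P$ throughout the interval. Thus $\dot P\ge(\mu/B)(Y-P)$, and
$$P(\tau_k)\ge(1-e^{-\mu\tau_k/B})\,Y\ge\frac{1-e^{-\mu\tau_k/B}}{B(1+d/\alpha)}\,\Delta_k.\tag{19}$$

Second, put $b=1+\chi Bd/\alpha$. Integrating the second inequality of (15) gives $E\ge\Delta_k-bP$. Thus $\dot P\ge(\mu/B)(\Delta_k-bP)$, and
$$P(\tau_k)\ge\frac{1-e^{-b\mu\tau_k/B}}b\,\Delta_k.\tag{20}$$

Taking $\alpha=B=1$ proves (i). For (ii), choose $B>1$ with $B(1+d/\alpha)\le1+d'$ and $\mu/B\ge\mu'$. Then $b\le1+\chi d'$. Theorem 3 gives $\rho^i(t)\to1$, so (13) holds at all large times. Since $(1-e^{-bs})/b$ decreases in $b$ and increases in $s$, the claim follows from (19) and (20). ■

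*Remark.* The first term of (18) needs no upper bound on the gains. The second is at least $(1-1/e)\min\{\mu\tau_k,1/(1+\chi d)\}$. For $\alpha^i$-fair dual users with $\alpha^i\ge1$ and the geometric filter with a common $\gamma$, we have $\mu=\gamma$ and $\chi=1$. The bound then involves nothing but $d$, $\gamma$ and the schedule.

*Remark.* Condition (5) is needed only up to the largest load that each link carries along the trajectory. To see this, replace $\Phi_l$ by its tangent beyond that load, or beyond any small load if the link is never used. The trajectory and its balanced matrices are unaffected. By (9), its limit points remain optimal, so $\bar S$ is unaffected too. For the $M/M/1$ cost $f/(c_l-f)$ with utilization at most $u<1$, Theorem 8 thus holds with $d=2u/(1-u)$.

## VI. WORST-CASE NETWORKS

We now show that the equal-gain bound is exact. The idea is to offer the user a sequence of links, each slightly dearer and much wider than the last. Every update opens one more link, but leaves the whole flow on the steep parts of the cost curves. We allow $\tau_k=\infty$ to mean that the user reaches equilibrium before the next update.

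**Theorem 9.** *Fix $d,\mu,\epsilon>0$, an integer $n\ge1$, intervals $\tau_0,\dots,\tau_{n-1}\in(0,\infty]$ and $0<\alpha\le1$. There is a network of $n+1$ parallel links satisfying (5), with one $\alpha$-fair dual user receiving the feedback (8) with $\gamma=\mu$, such that*
$$\frac{\Delta_n}{\Delta_0}\ge\prod_{k=0}^{n-1}\left(1-\frac{1-e^{-(1+d)\mu\tau_k}}{1+d}\right)-\epsilon\qquad\text{if }\alpha=1,$$
*and $\Delta_n/\Delta_0\ge1-\epsilon$ if $\alpha<1$.*

*Proof:* Let $U'(x)=(W/x)^\alpha$, where $W$ will tend to infinity. Put
$$b=1+\frac d\alpha,\qquad\sigma_k=\frac{1-e^{-b\mu\tau_k}}b,\qquad\lambda_k=1+\frac kn.$$
Define $x_0=1$ and
$$\log\frac{x_{k+1}}{x_k}=\sigma_k\left[\log\frac W{x_k}-\frac1\alpha\log\lambda_k\right].\tag{21}$$
With $\Pi_k=\prod_{j<k}(1-\sigma_j)>0$, induction gives
$$\log(W/x_k)=\Pi_k\log W+O(1).\tag{22}$$
In particular, $x_{k+1}/x_k\to\infty$ and $x_k/W\to0$. For large $W$, the numbers $C_k=x_k\lambda_k^{-1/d}$ are increasing. Set $c_0=C_0$ and $c_l=C_l-C_{l-1}$. The links $l=0,\dots,n-1$ have $\Phi_l(0)=0$ and
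$$\Phi_l'(f)=\max\left\{\lambda_l-\frac1{2n},\ \left(\frac f{c_l}\right)^d\right\},$$
and link $n$ has cost $2f$. All of them satisfy (5).

We claim that a user starting at $x_0$ has $x(t_k)=x_k$ for all $k\le n$. Suppose this holds for some $k<n$. Placing $c_l\lambda_k^{1/d}$ on each link $l\le k$ carries exactly $x_k$. These links then have price $\lambda_k$, and all others have a higher price. The split is therefore balanced. It is the only balanced one, since the links in use have strictly increasing prices at these loads.

Under this split, the marginal cost at any $x\ge x_k$ is $m=\lambda_k(x/x_k)^d$, and (14) becomes
$$\frac d{dt}\log x=\mu\left[\log\frac W{x_k}-\frac1\alpha\log\lambda_k-b\log\frac x{x_k}\right].$$
For large $W$ the solution increases, and after time $\tau_k$ it reaches the value $x_{k+1}$ given by (21). This proves the claim.

Every link price is at least $1/2$, and link $n$ is always available. So the least cost of carrying a rate $x$ lies between $x/2$ and $2x$.

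For $\alpha=1$, take $U(x)=W\log x$. Then $\bar S=W\log W+O(W)$ and $S(x(t_k),Q(t_k))=W\log x_k+O(W)$. By (22),
$$\Delta_k=\Pi_kW\log W+O(W),$$
so $\Delta_n/\Delta_0\to\Pi_n$.

For $\alpha<1$, take $U(x)=W^\alpha x^{1-\alpha}/(1-\alpha)$. Then $\bar S\ge\max_x[U(x)-2x]$, which is a positive constant times $W$. On the other hand, $S(x(t_k),Q(t_k))=o(W)$ because $x_k/W\to0$. Hence $\Delta_n/\Delta_0\to1$. ■

*Remark.* With $\chi=1$, Theorems 8 and 9 identify the exact worst case for every schedule. Taking all $\tau_k=\infty$ shows that $(d/(d+1))^k$ is exact in Theorem 5. For $d\ge1$, reducing the gap by a factor $\epsilon$ thus takes $\Theta(d\log(1/\epsilon))$ Gauss-Seidel updates in the worst case. For fixed $\chi>1$, the fraction (18) is asymptotically exact both as $\mu\tau_k\to0$ and as $\mu\tau_k\to\infty$. We do not claim that it is exact in between.

## VII. CONCLUSION

We have shown that irregular routing updates can keep the dual feedback of [1] from converging, and that carrying each user's price across updates restores convergence for any mix of users. When marginal costs have bounded elasticity and utilities are at least as concave as the logarithm, the optimality gap contracts at a rate set by that elasticity, the users' gains and the schedule. For equal gains we have found the worst-case rate exactly. The exact rate for unequal gains, and the effect of feedback delays and stale measurements, remain open.
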